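# Sharp lower bounds for single-pass stochastic gradient sampling and optimization under local conditions in fixed dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Akyildiz and Sabanis proved sampling and optimization guarantees for stochastic gradient Hamiltonian Monte Carlo (SGHMC). Their stochastic gradient is locally dissipative, and locally Lipschitz in both the parameter $\theta\in\mathbb R^d$ and the datum $x\in\mathbb R^m$. We determine how far these guarantees can be improved by any algorithm which, like SGHMC, chooses a point and then receives a fresh datum together with one gradient evaluation.

Fix $d$, $m$ and the constants in their assumptions, and let
$$\kappa=\frac{(d+2)(d+m)}{2(d+m+2)}.$$
Sampling at a large inverse temperature $\beta$, to a fixed small Wasserstein-2 accuracy, takes in the worst case exactly of order $\max\{\beta^2,(\beta/\log\beta)^{\kappa}\}$ evaluations. The minimax optimization error after $n$ evaluations is exactly of order $n^{-1/\max\{2,\kappa\}}$. If the algorithm may inspect each datum before choosing its point, then $d+m$ is replaced by $\max\{d,m\}$, and the bounds match up to logarithms.

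## 1. Introduction

We study the cost of drawing a sample from the Gibbs measure
$$\pi_\beta(\mathrm d\theta)\propto e^{-\beta U(\theta)}\,\mathrm d\theta$$
on $\mathbb R^d$, and the cost of minimizing $U$. The potential is nonconvex and is accessible only through a stream of i.i.d. data $X_t\in\mathbb R^m$ and a function $H$ with $\mathbb E H(\theta,X_t)=\nabla U(\theta)$.

A standard method for both tasks is SGHMC (Chen et al., 2014),
$$V_{t+1}=V_t-\eta[\gamma V_t+H(\theta_t,X_t)]+\sqrt{2\gamma\eta/\beta}\,W_t,\qquad \theta_{t+1}=\theta_t+\eta V_t,$$
where the $W_t$ are standard Gaussian. Under local conditions on $H$, Akyildiz and Sabanis (2024) bound its Wasserstein-2 error after $n$ steps by $C_1\eta^{1/2}+C_2\eta^{1/4}+C_3e^{-C_4\eta n}$. They deduce a bound on $\mathbb EU(\theta_n)-\min U$, which is small only for large $\beta$. In that regime the underlying diffusion may need a time exponential in $\beta$ to relax. We ask what the best possible guarantee is under the same assumptions and with the same access to $H$.

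Lower bounds for stochastic gradient methods usually add independent, unobserved noise to every query. This does not work here. The datum is observed and $H$ is locally Lipschitz in it, so an algorithm can gradually learn the noise and subtract it. We show exactly how much can be gained in this way. The answer depends on the dimension of the data, and on whether the point or the datum comes first.

**Notation.** We write $Pf=\int f\,\mathrm dP$, $\mathcal L(Y)$ for the law of $Y$, and $B(z,r)$ for an open Euclidean ball. The Wasserstein-2 and total variation distances are $W_2$ and $\mathrm{TV}$. The average of $f$ over a finite set $S$ is $\operatorname{av}_Sf$. Positive constants $c,C$, and those implied by $\asymp$, depend only on the quantities fixed at the start of Section 2.

## 2. Main results and overview

Fix integers $d,m\ge1$ and constants $\rho\ge0$, $L_1>a>0$, $L_2,b,H_0>0$ and $C_\rho>1$. An *instance* consists of a map $H:\mathbb R^d\times\mathbb R^m\to\mathbb R^d$ and a data law $P$ satisfying the following assumptions. They are those of Akyildiz and Sabanis (2024), with the constants fixed.

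**Assumption 2.1.** There is $U\ge0$ with $PH(\theta,\cdot)=\nabla U(\theta)$, and $\int(1+|x|)^{4(\rho+1)}P(\mathrm dx)\le C_\rho$.

**Assumption 2.2.** We have $|H(0,0)|\le H_0$ and
$$|H(\theta,x)-H(\theta',x)|\le L_1(1+|x|)^\rho|\theta-\theta'|,$$
$$|H(\theta,x)-H(\theta,x')|\le L_2(1+|x|+|x'|)^\rho(1+|\theta|)|x-x'|.$$

**Assumption 2.3.** We have $\langle H(\theta,x),\theta\rangle\ge\langle\theta,A(x)\theta\rangle-\hat b(x)$, where $A(x)\succeq0$, $PA\succeq aI$ and $P\hat b\le b$.

Next we specify the algorithms.

**Definition 2.1.** An algorithm knows the constants but not the instance, and may be randomized. In round $t$, a *query-first* algorithm chooses $\theta_t$ and then observes a fresh $X_t\sim P$ and $H(\theta_t,X_t)$. A *datum-first* algorithm observes $X_t$, then chooses $\theta_t$, and then observes $H(\theta_t,X_t)$. After at most $n$ rounds the algorithm outputs a point $\hat\theta$.

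SGHMC is query-first. It remains so with mini-batches, where each datum counts as one round, and with any adaptive choice of step-size, friction, temperature or preconditioner.

Let $N(\beta,\delta)$ be the least $n$ for which some algorithm achieves $W_2(\mathcal L(\hat\theta),\pi_\beta)\le\delta$ on every instance. Let $\mathcal R(n)$ be the infimum over $n$-round algorithms of the supremum over instances of $\mathbb EU(\hat\theta)-\min U$. For $q\ge d$ define
$$\kappa(q)=\frac{(d+2)q}{2(q+2)},\qquad \mathsf n_\beta(q)=\max\Big\{\beta^2,\Big(\frac\beta{\log\beta}\Big)^{\kappa(q)}\Big\},\qquad \epsilon_n(q)=n^{-1/\max\{2,\kappa(q)\}}.$$

**Theorem 2.1.** *Consider query-first algorithms under Assumptions 2.1–2.3. There is $\delta_0>0$ such that, for each $\delta\in(0,\delta_0]$, there are finite $C_\delta,\beta_\delta$ with*
$$c\,\mathsf n_\beta(d+m)\le N(\beta,\delta)\le C_\delta\,\mathsf n_\beta(d+m)\qquad\text{for all }\beta\ge\beta_\delta .$$
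*The same holds with $\mathrm{TV}$ in place of $W_2$.*

*Proof.* See Section 4. ∎

**Theorem 2.2.** *For query-first algorithms under Assumptions 2.1–2.3, we have $\mathcal R(n)\asymp\epsilon_n(d+m)$.*

*Proof.* See Section 5. ∎

**Remark 2.1.** We have $\kappa(q)>2$ if and only if $(d-2)q>8$. Hence the rate $n^{-1/2}$ is attainable in Theorem 2.2 precisely when $d\le2$, or when $d=3$ and $m\le5$. The exponent $\kappa(d+m)$ increases with $m$, from the classical noiseless exponent $d/2$ (formally $m=0$) towards $d/2+1$.

**Remark 2.2.** In our hard instances the data are bounded, and $H(\cdot,x)$ is a gradient field that is Lipschitz and dissipative uniformly in $x$. The upper bounds cover all instances. Allowing local conditions therefore leaves these rates unchanged.

Exchanging the order of the point and the datum changes the exponent.

**Theorem 2.3.** *Consider datum-first algorithms under Assumptions 2.1–2.3, and let $q=\max\{d,m\}$. For $n\ge3$, $\delta\in(0,\delta_0]$ and $\beta\ge\beta_\delta$,*
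$$c\,\epsilon_n(q)\le\mathcal R(n)\le C\epsilon_n(q)(\log n)^C,\qquad c\,\mathsf n_\beta(q)\le N(\beta,\delta)\le C_\delta\,\mathsf n_\beta(q)(\log\beta)^C .$$

*Proof.* See Section 6. ∎

Thus, whenever $(d-2)(d+m)>8$, every query-first method is polynomially slower in the worst case than the best datum-first method. For $d=m=6$, reaching optimization error $\epsilon$ costs of order $\epsilon^{-24/7}$ rounds in the first protocol and, up to logarithms, $\epsilon^{-3}$ in the second.

### 2.1 Related work and contributions

Nonconvex guarantees for particular Langevin schemes are given by Raginsky et al. (2017), Gao et al. (2022), Chau and Rásonyi (2022) and Zhang et al. (2023). The last of these also works under local conditions. For strongly log-concave targets, Paulin and Whalley (2026) obtain a first-order bias for a stochastic gradient kinetic scheme. Our lower bounds concern all algorithms in Definition 2.1.

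Chatterji et al. (2022) and Ou and Wang (2026) prove lower bounds for sampling strongly log-concave targets with stochastic gradients, the latter tight in fixed dimension. Chen et al. (2026) study how the tails of the noise affect the dependence on accuracy. Their nonconvex upper bounds involve isoperimetric constants, which can be exponential in $\beta$ in our class. We fix the accuracy and determine the dependence on $\beta$.

For exact evaluations, the complexity of global optimization is classical (Novak, 1988). Non-log-concave sampling is treated by Holzmüller and Bach (2025) and He and Zhang (2025). We borrow from this literature the device of hiding a well in a plateau, with the logarithmic depth used by He and Zhang. The new step is to conceal the well by noise that is a Lipschitz function of observed variables, against adaptive queries.

Our upper bounds combine several known ideas:

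- Regularity in the data has been used to accelerate convex optimization (Hofmann et al., 2015; Jadbabaie et al., 2020) and Monte Carlo integration (Leluc et al., 2025).
- The halving scheme is a form of median elimination (Even-Dar et al., 2006).
- The resampling step follows the principle that importance sampling is governed by the logarithm of the density ratio (Chatterjee and Diaconis, 2018).
- Paired gradient differences are the basic tool of variance reduction (Johnson and Zhang, 2013).

To our knowledge, the rates in Theorems 2.1–2.3 and the separation between the two protocols are new.

## 3. Preliminaries

The lemmas of this section are proved in Appendix B. Additive constants in $U$ play no role, and in the upper bounds we normalize $U(0)=0$.

**Lemma 3.1.** *The gradient $\nabla U$ is $C$-Lipschitz. There is a cube $Q=[-R,R)^d$, the same for all instances, which contains every minimizer of $U$ and on which $|U|\le C$. For $\beta\ge1$,*
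$$\int_{Q^c}(1+|\theta|^2)\,\mathrm d\pi_\beta\le C\beta^de^{-\beta},\qquad\int|\nabla U|^2\,\mathrm d\pi_\beta\le C/\beta .$$

By a maximal coupling, every law $\mu$ on $Q$ therefore satisfies
$$W_2^2(\mu,\pi_\beta)\le C\,\mathrm{TV}(\mu,\pi_\beta)+C\beta^de^{-\beta}.\tag{1}$$

Split $Q$ into $2^{dj}$ dyadic cubes of level $j$. Let $Q_j(\theta)$ be the one containing $\theta$, and let $\theta^{[j]}$ be its centre. We call $[\theta^{[j-1]},\theta^{[j]}]$ an *edge of level $j$*.

Split the data space into shells $\mathcal A_i=\{2^i\le1+|x|<2^{i+1}\}$, $i\ge0$. Intersecting $\mathcal A_i$ with the dyadic subcubes of $[-2^{i+1},2^{i+1})^m$ gives at most $2^{jm}$ *cells of level $j$*. Let $E_j(x)$ be the cell containing $x$, and put $F(x)=(1+|x|)^{\rho+1}$. Then $PF^4\le C_\rho$. For $\theta,\theta'\in Q$ and $x'\in E_j(x)$, Assumption 2.2 gives
$$|H(\theta,x)|\le CF(x),\qquad|H(\theta,x)-H(\theta',x')|\le CF(x)\big(|\theta-\theta'|+2^{-j}\big).\tag{2}$$

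In the upper bounds we take $q=\max\{d+m,5\}$ for query-first algorithms and $q=\max\{d,m,4\}$ for datum-first algorithms. These enlargements occur only when $d\le3$, and they leave $\epsilon_n(q)$ and, for large $\beta$, $\mathsf n_\beta(q)$ unchanged. For $n\ge3$ set $h=n^{-1/q}$ and $\epsilon=\epsilon_n(q)$. Let $D$ be the least integer with $4^{-D}\le\epsilon$. Since $n\ge\epsilon^{-2}$, $n\ge\epsilon^{-\kappa(q)}$ and $\kappa(q)\ge d/2$,
$$2^{dD}\le Cn,\qquad16^D\le Cn,\qquad h^22^{(d-2)D}/n\le C\epsilon^2.\tag{3}$$

The next lemma reduces the noise from order one to order $h$, at the price of a small bias.

**Lemma 3.2.** *After $2n$ pilot rounds, a query-first algorithm can turn each later query at $\theta\in Q$ into a corrected gradient $G$ with the following property. Given the past, $G$ has mean $g(\theta)$ and total variance at most $\sigma^2$, where $g$ and $\sigma$ depend only on the instance and the pilot rounds. With $\zeta=\sup_Q|g-\nabla U|$,*
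$$\mathbb E\sigma^2\le Ch^2,\qquad\mathbb E\zeta\le Cn^{-1/2}.$$

Put $\bar\sigma=\sigma+\zeta$, so that $\mathbb E\bar\sigma\le Ch$. To estimate the line integral of $g$ over a segment $[u,u']$ of length $\ell$, split the segment into $\nu$ equal parts. Query one uniform point in each part and average the values $\langle G,u'-u\rangle$. This estimator is unbiased. Comparing each $G$ with $\nabla U$ at the midpoint of its part shows that the variance is at most
$$C\big(\ell^2\bar\sigma^2/\nu+\ell^4/\nu^3\big).\tag{4}$$

We now define the halving scheme. Let $S_0$ be the set of centres of level $D$. For $u\in S_0$, let $\widetilde U(u)$ be the line integral of $g$ along the edges from $0$ to $u$. Then $|\widetilde U-U|\le C\zeta$ on $S_0$. Put $I=dD$ and $\alpha=1/(6q)$.

At stage $i=0,\dots,I-1$, estimate every level-$j$ edge leading to a point of $S_i$, using
$$\nu_{ij}=\big\lceil n\,2^{-dj}\,2^{\alpha i-3\alpha d(D-j)}\big\rceil$$
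new queries. Summing along paths gives estimates $\widehat U_i$ of $\widetilde U$ on $S_i$. Let $S_{i+1}$ be the half of $S_i$ with the smallest estimates.

Write $e_i=|\widehat U_i-\widetilde U|$ on $S_i$, $e_i=0$ off $S_i$, and $\bar e_i=\operatorname{av}_{S_i}e_i$. By construction,
$$\operatorname{av}_{S_{i+1}}\widetilde U\le\widetilde U(u)+e_i(u)+2\bar e_i\qquad\text{for }u\in S_i\setminus S_{i+1}.\tag{5}$$

**Lemma 3.3.** *The scheme uses at most $Cn$ rounds. For every $u\in S_0$ determined before stage $i$,*
$$\mathbb E[e_i(u)+2\bar e_i]\le C2^{-\alpha i/2}\epsilon .$$

Finally, we describe the instances used in the lower bounds.

**Lemma 3.4.** *There are $a',\lambda,c_0>0$ with the following property. Let $U_0(\theta)=\frac{a'}2(|\theta|-3\lambda)_+^2$, and let $P$ be supported in $[-3\lambda,3\lambda]^m$. Let $\Phi(\theta,x)$ be bounded by $c_0$, be $c_0$-Lipschitz in each variable, and be a gradient field in $\theta$. Then $(\nabla U_0+\Phi,P)$ is an instance.*

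Measuring $\theta$ and $x$ in units of $\lambda$ changes only constants, so we take $\lambda=1$.

## 4. Proof of Theorem 2.1

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that is supported in $B(0,1)$ and equal to one on $B(0,1/2)$. Let $c_1>0$ be a sufficiently small constant. The main step is to hide a well.

**Proposition 4.1.** *Let $d\ge3$. Put $q=d+m$ for query-first algorithms and $q=\max\{d,m\}$ for datum-first algorithms. There is $c_2\in(0,1/8]$ such that the following holds whenever $0<r\le c_2n^{-1/(2\kappa(q))}$. For every $n$-round algorithm there are $z\in B(0,1)$ and an instance with potential*
$$U_0(\theta)-c_1r^2\psi\big((\theta-z)/r\big)$$
*on which $\mathbb P(|\hat\theta-z|\le1/4)\le1/2$.*

*Proof.* See Appendix C.1. ∎

The second obstruction is the usual statistical one.

**Proposition 4.2.** *Let $\tau=1/(8\sqrt n)$. For every $n$-round algorithm in either protocol, there are $s\in\{-1,1\}$ and an instance with potential $U_0(\theta)+c_1s\tau\theta^{(1)}$ on which $\mathbb P(s\hat\theta^{(1)}\ge0)\ge3/8$. Here the superscript denotes the first coordinate.*

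*Proof.* See Appendix C.2. ∎

**Lower bound.** Note that $\int e^{-\beta U_0}\le C$ for $\beta\ge1$. For the potential of Proposition 4.2, comparison with the region $\{|\theta|\le3,\ s\theta^{(1)}\le-2\}$ gives
$$\pi_\beta(s\theta^{(1)}\ge-1)\le Ce^{-c_1\beta\tau}.$$
This is at most $1/8$ if $n\le c\beta^2$. Every coupling of $\mathcal L(\hat\theta)$ and $\pi_\beta$ then moves mass at least $1/4$ by a distance at least $1$. This settles $d\le2$, where $\kappa(q)<2$.

For $d\ge3$, take $r^2=d\log\beta/(c_1\beta)$. Proposition 4.1 applies if $n\le c(\beta/\log\beta)^{\kappa(q)}$. The unnormalized Gibbs mass of $B(z,r)$ is at least $c\beta^dr^d$, which tends to infinity. The mass of its complement is at most $C$. Thus $\pi_\beta(B(z,r))\ge7/8$ for large $\beta$, and every coupling moves mass at least $3/8$ by a distance at least $1/8$.

In both cases $W_2$ and $\mathrm{TV}$ exceed a constant $\delta_0$.

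**Upper bound.** Run the halving scheme. Let $p$ be the equally weighted mixture, over $i=0,\dots,I$, of the uniform densities on $\bigcup_{u\in S_i}Q_D(u)$. Let $\pi$ be $\pi_\beta$ conditioned on $Q$, and let $w=\pi/p$ be the ratio of densities.

**Proposition 4.3.** *For large $\beta$,*
$$\mathbb E\int\log_+w\,\mathrm d\pi\le\log(2I+2)+C+C\beta\epsilon .$$

*Proof.* See Appendix C.3. ∎

Draw $k=\lceil1/h\rceil$ independent points $Y_l$ from $p$. Suppose first that one of them is selected with probability proportional to $w(Y_l)$. Given $p$, Jensen's inequality shows that the selected point has density
$$\pi(\theta)\,\mathbb E\frac{k}{w(\theta)+\sum_{l=2}^kw(Y_l)}\ge\pi(\theta)\frac{k}{w(\theta)+k}.$$
Its total variation distance from $\pi$ is therefore at most
$$\int\frac w{w+k}\,\mathrm d\pi\le k^{-1/2}+\frac2{\log k}\int\log_+w\,\mathrm d\pi .$$

The algorithm uses instead the weights $e^{-\beta\widehat U(Y_l)}/p(Y_l)$. Here $\widehat U(Y_l)$ is the segment estimator on $[0,Y_l]$ with $\lceil n/k\rceil$ queries. Its bias is at most $C\zeta$, so (4) gives
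$$\mathbb E\max_l|\widehat U(Y_l)-U(Y_l)|\le C\,\mathbb E\zeta+Ck(\mathbb E\bar\sigma+k/n)\,n^{-1/2}\le Cn^{-1/2}.$$
Changing all log-weights by at most $t$ changes the selection law by at most $2t$ in total variation. Hence, after $Cn$ rounds in all and for large $n$,
$$\mathrm{TV}(\mathcal L(\hat\theta),\pi_\beta)\le C\Big(\frac\beta{\sqrt n}+\frac{\beta\epsilon+\log\log n}{\log n}+\beta^de^{-\beta}\Big).$$

Take $n=\lceil T\mathsf n_\beta(d+m)\rceil$ with $T\ge1$. The right-hand side is at most $CT^{-1/\max\{2,\kappa(q)\}}+o(1)$ as $\beta\to\infty$. Choosing $T$ large and using (1) completes the proof. ∎

## 5. Proof of Theorem 2.2

On the instance of Proposition 4.2, the expected excess is at least $\frac38\cdot3c_1\tau\ge cn^{-1/2}$. For $d\ge3$, apply Proposition 4.1 with the largest admissible $r$. The expected excess is then at least $c_1r^2/2\ge cn^{-1/\kappa(q)}$. This proves the lower bound.

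For the upper bound, output the single point of $S_I$. Let $u_i$ minimize $\widetilde U$ on $S_i$. Whether or not $u_i$ survives stage $i$, (5) gives
$$\widetilde U(u_{i+1})\le\widetilde U(u_i)+e_i(u_i)+2\bar e_i .$$
Since $\nabla U$ vanishes at a minimizer, $\min_{S_0}U\le\min U+C4^{-D}$. Summing over $i$ and applying Lemmas 3.2 and 3.3, we obtain
$$\mathbb EU(u_I)-\min U\le C\epsilon+C\,\mathbb E\zeta\le C\epsilon .$$
The scheme uses $Cn$ rounds, so rescaling $n$ proves the claim. For bounded $n$ it suffices to output $0$. ∎

## 6. Proof of Theorem 2.3

Propositions 4.1 and 4.2 cover both protocols, so the lower bounds follow as above.

For the upper bound, a datum-first algorithm can wait for a datum that resembles an earlier one. It can thereby imitate two evaluations on the same datum. Recall that now $q=\max\{d,m,4\}$.

**Proposition 6.1.** *Let $(u_t,u_t')_{t\le N}$ be a list of pairs in $Q$, with $N\ge3$. In $CN\log^2N$ rounds, a datum-first algorithm can produce vectors which, outside an event of probability $C/N$, equal vectors $\Delta_t$ with the following properties. Conditionally on a successful pilot stage that does not depend on the list, the $\Delta_t$ are independent, and*
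$$|\mathbb E\Delta_t-\nabla U(u_t)+\nabla U(u_t')|\le CN^{-1/2},\qquad\mathbb E|\Delta_t|^2\le C\big(|u_t-u_t'|^2+N^{-2/q}\log^2N\big).$$

*Proof.* See Appendix C.4. ∎

Let $\mathcal T_u(\theta)=U(u)+\langle\nabla U(u),\theta-u\rangle$. For an edge $[u,u']$,
$$\mathcal T_{u'}(\theta)-\mathcal T_u(\theta)=\Big\langle\int_0^1[\nabla U(u+t(u'-u))-\nabla U(u)]\,\mathrm dt,\ u'-u\Big\rangle+\langle\nabla U(u')-\nabla U(u),\theta-u'\rangle.\tag{6}$$

Consider an edge of level $j\le D$. Estimate the first unknown vector in (6) by averaging $\lceil n2^{-dj}\rceil$ answers to pairs $(v,u)$, with the points $v$ independent and uniform on the edge. Estimate the second in the same way from pairs $(u',u)$. Repeat $C\log n$ times and take coordinatewise medians. By (3), the full list has length $N\in[n,Cn\log^2n]$. Also estimate $\nabla U(0)$ by a median of means, using $Cn\log n$ rounds.

Apply Chebyshev's inequality to each average, Hoeffding's inequality to each median, and a union bound over the at most $Cn$ edges. With probability $1-C/n$, the error for $\nabla U(0)$ is at most $Cn^{-1/2}$, and all level-$j$ vectors are estimated within
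$$C(2^{-j}+h\log n)2^{dj/2}n^{-1/2}+Cn^{-1/2}.$$

Sum (6) along the path to $\theta^{[D]}$, and use $|\mathcal T_{\theta^{[D]}}(\theta)-U(\theta)|\le C\epsilon$. This gives a piecewise affine $\widehat U$ with
$$\sup_Q|\widehat U-U|\le C\epsilon+Cn^{-1/2}\sum_{j=0}^D2^{(d/2-1)j}(2^{-j}+h\log n)\le C\epsilon\log^2n,$$
where the last step uses (3). The total cost is $Cn\log^4n$ rounds.

To optimize, minimize $\widehat U$ over the centres of level $D$. To sample, draw from the density proportional to $e^{-\beta\widehat U}$ on $Q$. The total variation error is at most $C(\beta\epsilon\log^2n+1/n+\beta^de^{-\beta})$, and (1) completes the proof. ∎

## 7. Application to empirical risk minimization

The query-first construction uses a finitely supported data law. The obstruction therefore already appears for finite sums sampled with replacement.

**Corollary 7.1.** *Let $d\ge3$. For each $n$ there is a data set $x_1,\dots,x_K$, with $K\le Cn^{m/(d+m)}$, having the following property. For every $n$-round query-first algorithm, even one that knows the data set, there is a loss $f$ such that $H=\nabla_\theta f$ and the uniform law on the data satisfy Assumptions 2.1–2.3, while*
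$$\mathbb EU(\hat\theta)-\min U\ge cn^{-1/\kappa(d+m)},\qquad U=\frac1K\sum_{i=1}^Kf(\cdot,x_i).$$

*Proof.* The data law in the query-first part of Appendix C.1 is uniform on such a set and does not depend on the algorithm. Conclude as in Section 5. ∎

The corollary applies to every tuning of SGHMC, although each data point is then drawn of order $n^{d/(d+m)}$ times on average.

## 8. Conclusions

For fixed dimensions, we have found the best dependence on temperature at fixed accuracy, and the best optimization rate, available to any method with the same gradient access as SGHMC under local conditions. Both are governed by $\kappa(d+m)$. Inspecting each datum first replaces this exponent by $\kappa(\max\{d,m\})$, up to logarithms in the rates.

The upper bounds are attained by the algorithms constructed here, and we do not claim them for SGHMC. We have not optimized the dependence on $d$, $m$ or $\delta$. The new lower bounds do not cover methods that evaluate $H$ repeatedly on a stored datum.

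# Appendix

## A. Additional lemmata

Both lemmas are standard.

**Lemma A.1.** *Let $P_n$ be the empirical law of $n$ independent samples from $P$. For square-integrable $\mathbb R^d$-valued functions $f_1,\dots,f_K$,*
$$\mathbb E\max_k|(P_n-P)f_k|\le C\sqrt{\log(2K)/n}\,\big(\mathbb E\max_kP_n|f_k|^2\big)^{1/2}.$$

*Proof.* Symmetrize each coordinate. Given the data, apply the maximal inequality for sub-Gaussian variables to the Rademacher sums. Then use Jensen's inequality. ∎

Write $\mathsf H^2(\mu,\mu')=1-\int\sqrt{\mathrm d\mu\,\mathrm d\mu'}$.

**Lemma A.2.** *Let $\mu,\mu'$ be laws of finite sequences, given by transition kernels. Suppose that, along every history, the values of $\mathsf H^2$ between the two kernels sum to at most $v$. Then $\mathrm{TV}(\mu,\mu')\le\sqrt{2v}$.*

*Proof.* Assume $v\le1$. We show $\mathsf H^2(\mu,\mu')\le v$ by induction on the length. If the first step contributes $v_1$, then $1-\mathsf H^2(\mu,\mu')\ge(1-v_1)(1-v+v_1)\ge1-v$. Finally, $\mathrm{TV}^2\le2\mathsf H^2$. ∎

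## B. Proofs of the preliminary results

### B.1 Proof of Lemma 3.1

Averaging the assumptions shows that $\nabla U$ is $C$-Lipschitz, that $|\nabla U(0)|\le C$, and that $\langle\nabla U(\theta),\theta\rangle\ge a|\theta|^2-b$. Integrating along rays gives $U(\theta)\ge\frac a2|\theta|^2-C(1+|\theta|)$. Hence $U\ge1+\frac a4|\theta|^2$ outside a fixed cube $Q$.

Since $U\le C/\beta$ on $B(0,1/\beta)$, we have $\int e^{-\beta U}\ge c\beta^{-d}$. The tail bound follows. Integration by parts gives $\int|\nabla U|^2\mathrm d\pi_\beta=\beta^{-1}\int\Delta U\,\mathrm d\pi_\beta\le C/\beta$. ∎

### B.2 Proof of Lemma 3.2

In the first $n$ rounds, query independent uniform points of $Q$. Let $J$ be the largest integer with $2^{Jq}\le n$, so that $2^{-J}\asymp h$.

Given $(\theta,x)$, find the largest $j\le J$ for which $Q_j(\theta)\times E_j(x)$ contains one of the pairs $(\theta_t,X_t)$. Let $\widetilde H(\theta,x)$ be the observed gradient at the first such pair. If there is no such $j$, set $\widetilde H(\theta,x)=0$.

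Let $P_n$ be the empirical law of the next $n$ data. For a later query with datum $X$, define
$$G=H(\theta,X)-\widetilde H(\theta,X)+P_n\widetilde H(\theta,\cdot).$$
Then $g-\nabla U=(P_n-P)\widetilde H$, and we may take $\sigma^2=\sup_{\theta\in Q}P|(H-\widetilde H)(\theta,\cdot)|^2$.

*Variance.* For a level-$j$ cube $Q'$, let $\mu_{ij}(Q')$ be the total $P$-mass of those level-$j$ cells $E\subset\mathcal A_i$ for which $Q'\times E$ contains none of the first $n$ pairs. Applying (2) at the first empty level gives
$$\sigma^2\le Ch^2+C\sum_{i\ge0}4^{i(\rho+1)}\sum_{j=0}^J4^{-j}\max_{Q'}\mu_{ij}(Q').$$

Put
$$\Lambda=\sup_{i,j,Q'}\frac{n\,\mu_{ij}(Q')}{(i+1)2^{jq}}.$$
For a fixed union $E$ of cells, $Q'\times E$ is missed with probability at most $\exp(-n2^{-jd}P(E))$. There are at most $2^{2^{jm}}$ unions of level-$j$ cells in each shell. Since $q\ge d+m$,
$$\mathbb P(\Lambda>t)\le\sum_{i,j\ge0}2^{jd}\,2^{2^{jm}}e^{-t(i+1)2^{jm}}\le Ce^{-t}\qquad(t\ge d+2).$$

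We also have $\mu_{ij}\le P(\mathcal A_i)\le C2^{-4i(\rho+1)}$. A weighted geometric mean of the two bounds gives
$$\mu_{ij}(Q')\le C\,2^{-\frac{20}9i(\rho+1)}\big(\Lambda(i+1)2^{jq}/n\big)^{4/9}.$$
The sum over $i$ converges because $20/9>2$. The sum over $j$ is dominated by its last term because $4q/9>2$. Thus $\sigma^2\le Ch^2(1+\Lambda^{4/9})$, and $\mathbb E\sigma^2\le Ch^2$.

*Bias.* The function $\widetilde H(\theta,\cdot)$ depends on $\theta$ only through $u=\theta^{[J]}$, which takes at most $n$ values. Write $\widetilde H(u,\cdot)=H(u,\cdot)+f_u$.

Telescope $H(u,\cdot)$ along the edges from $0$ to $u$. At level $j$ there are $2^{dj}$ increments, each bounded by $C2^{-j}F$. Lemma A.1 gives
$$\mathbb E\max_u|(P_n-P)H(u,\cdot)|\le Cn^{-1/2}\sum_{j\ge0}2^{-j}\sqrt{j+1}\le Cn^{-1/2}.$$

Next condition on the first $n$ rounds. We have $|f_u|\le CF$ and $P|f_u|^2\le\sigma^2$. Apply Lemma A.1 to $|f_u|^2$, use $PF^4\le C_\rho$, and take expectations. This yields
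$$\mathbb E\max_uP_n|f_u|^2\le Ch^2+C\sqrt{\log n/n}\le Ch^2 .$$
A second application gives $\mathbb E\max_u|(P_n-P)f_u|\le Ch\sqrt{\log n/n}\le Cn^{-1/2}$. ∎

### B.3 Proof of Lemma 3.3

Write $l=D-j$. Stage $i$ uses at most $2^{dj}\min\{1,2^{dl-i}\}$ edges of level $j$. The minimum is at most $2^{2\alpha(dl-i)}$ and also at most $2^{(dl-i)/2}$. Using the second bound for the rounding in $\nu_{ij}$, the total cost is at most
$$n\sum_{i,l\ge0}2^{-\alpha i-\alpha dl}+2^{dD}\sum_{i,l\ge0}2^{-(i+dl)/2}\le Cn .$$

By (4), the conditional mean of $e_i(u)^2$, for $u\in S_i$, is at most
$$C\frac{\bar\sigma^22^{-\alpha i}}n\sum_{j\le D}2^{(d-2)j+3\alpha dl}+C\sum_{j\le D}16^{-j}\nu_{ij}^{-3}.$$

Note that $3\alpha d\le1/2$. For $d\ge3$, the first sum is at most $C2^{(d-2)D}$. For $d\le2$, it is at most $C2^{3\alpha dD}\le Cn^{3\alpha}\le Ch^{-2}$. By (3) and $1/n\le\epsilon^2$, the first term is in both cases at most $C2^{-\alpha i}\epsilon^2(\bar\sigma/h)^2$.

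By (3) we also have $n2^{-dj}\ge c4^l$ in every dimension, so $\nu_{ij}\ge c2^{3l/2+\alpha i}$. The second term is therefore at most
$$C16^{-D}2^{-\alpha i}\sum_{l\ge0}2^{-l/2}\le C2^{-\alpha i}\epsilon^2 .$$
Take square roots, then expectations, and use $\mathbb E\bar\sigma\le Ch$. Averaging the conditional bound over $S_i$ gives the same estimate for $\bar e_i$. ∎

### B.4 Proof of Lemma 3.4

Take $a'=(a+L_1)/2$. The field $\nabla U_0$ is $a'$-Lipschitz, and
$$\langle\nabla U_0+\Phi,\theta\rangle\ge a'|\theta|^2-(3a'\lambda+c_0)|\theta|\ge a|\theta|^2-\frac{(3a'\lambda+c_0)^2}{4(a'-a)}.$$
For small $\lambda$ and $c_0$, all the required inequalities hold, with $A=aI$ and $\hat b=b$. The mean field is the gradient of a function that is bounded below, and we add a constant to make this function nonnegative. ∎

## C. Proofs of main results

### C.1 Proof of Proposition 4.1

In this proof we set
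$$1/h=4\lceil n^{1/q}\rceil,\qquad\ell_k=2^{-k}h,\qquad s_k=2^{-k/4}\ell_k\quad(k\ge0).$$
Then $nh^q\le1$, $r\le h$, and
$$\omega:=nr^{d+2}/h^2\le64c_2^{d+2}.$$
Let $\varphi$ be a smooth function, on $\mathbb R^d$ or $\mathbb R^m$ as needed, that equals one where $|\cdot|_\infty\le2$ and zero where $|\cdot|_\infty\ge3$.

All coefficients $\xi$ below are independent, with density $\prod_{i=1}^d\cos^2(\pi v_i/2)$ on $[-1,1]^d$. The square root of this density is Lipschitz and compactly supported, so
$$\mathsf H^2\big(\mathcal L(s\xi+v),\mathcal L(s\xi)\big)\le C|v|^2/s^2.\tag{7}$$

We will construct a symmetric law $P$ and a random field $\Xi(\theta,x)$. For every realization, $\Xi$ will be odd in $x$, a gradient in $\theta$, bounded by $C$, and $C$-Lipschitz. Let $\mathbb P_0$ and $\mathbb P_z$ describe the runs of the algorithm, averaged over $\Xi$, on
$$H=\nabla U_0+c_1\Xi\qquad\text{and}\qquad H=\nabla U_0+c_1\Xi-c_1r(\nabla\psi)\big((\cdot-z)/r\big),$$
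respectively. For small $c_1$, Lemma 3.4 shows that these are instances, and the second has the required potential.

For each $z$ we will specify a rule for aborting the run. Let $\mathrm{TV}_z$ be the distance between the two laws of the outcome, where aborting counts as an outcome. Then
$$\mathbb P_z(|\hat\theta-z|\le\tfrac14)\le\mathbb P_0(|\hat\theta-z|\le\tfrac14)+\mathbb P_0(\text{abort})+\mathrm{TV}_z.\tag{8}$$
Let $z$ be uniform in $B(0,1)$. The first term on the right has average at most $4^{-d}$. It suffices to make the average of the other two terms together at most $1/4$, since we can then fix a suitable $z$ and $\Xi$.

**Query-first algorithms.** Enumerate $h\mathbb Z^m\cap[1,2)^m$ as $x_1,\dots,x_M$. Then $M=h^{-m}\ge nh^d$. Let $P$ be uniform on the points $\pm x_j$, and call $j$ the *index* of $\pm x_j$. With $\chi(v)=(1-2|v|)_+$, define
$$f_j(\theta)=\sum_{k\ge0}s_k\sum_{y\in\ell_k\mathbb Z^d\cap[-1,1]^d}\langle\xi_{j,k,y},\theta-y\rangle\,\varphi\Big(\frac{\theta-y}{\ell_k}\Big),$$
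$$\Xi(\theta,x)=\sum_{j=1}^M\Big[\chi\Big(\frac{x-x_j}h\Big)-\chi\Big(\frac{x+x_j}h\Big)\Big]\nabla f_j(\theta).$$
At each scale the supports have bounded overlap. Hence $|\nabla f_j|\le C\sum_ks_k\le Ch$ and $\|\nabla^2f_j\|\le C\sum_ks_k/\ell_k\le C$. Thus $\Xi$ has the required properties.

Fix $z$, and let $y_k$ be a nearest lattice point to $z$ at scale $k$. Let $K$ be the largest integer with $\ell_K\ge r$. For $k\le K$, the coefficient $\xi_{j,k,y_k}$ contributes exactly $s_k\xi_{j,k,y_k}$ to $\nabla f_j$ on $B(z,r)$. It contributes nothing where $|\theta-z|_\infty\ge4\ell_k$.

Define the zones
$$Z_k=\{4\ell_{k+1}\le|\theta-z|_\infty<4\ell_k\}\quad(0\le k<K),\qquad Z_K=\{|\theta-z|_\infty<4\ell_K\}.$$
Attach an independent i.i.d. queue of data to each zone, and one more to the complement of the zones. Serve each query with the next datum from the queue of its zone. Because the point is chosen before the datum is seen, this does not change the law of the run.

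For a constant $\Lambda\ge1$, set the quotas
$$N_k=\lfloor\Lambda n\ell_k^d2^{k/4}\rfloor\quad(k<K),\qquad N_K=\lfloor\Lambda n\ell_K^d\rfloor .$$
Abort just before the number of queries in some $Z_k$ would exceed $N_k$.

Under $\mathbb P_0$, the law of the unaborted run does not depend on $z$. Averaged over $z$, the expected number of queries in $Z_k$ is therefore at most $Cn\ell_k^d$. By Markov's inequality and a union bound, the average of $\mathbb P_0(\text{abort})$ is at most $C/\Lambda$.

Only the first $N_k$ entries of queue $k$ can be used, and we discard the rest. Two entries of queue $K$ share an index with probability at most
$$N_K^2/M\le C\Lambda^2nr^{2d}/h^d=C\Lambda^2\omega\,(r/h)^{d-2}\le C\Lambda^2\omega .$$

Consider entry $i$ of queue $K$, with index $j$. Let $k(i)$ be the least $k\in\{0,\dots,K\}$ such that $j$ occurs in none of the queues $k,\dots,K-1$. For $k\ge1$,
$$\mathbb P(k(i)=k)\le N_{k-1}/M\le C\Lambda2^{-(d-1/4)k}.$$
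Since $d\ge3$, it follows that
$$\mathbb E\,s_{k(i)}^{-2}\le C\Lambda h^{-2}\sum_{k\ge0}2^{(11/4-d)k}\le C\Lambda h^{-2}.$$

Call $\xi_{j,k(i),y_{k(i)}}$ the *private coefficient* of entry $i$. Suppose the indices in queue $K$ are distinct. Then, until the run is aborted, this coefficient affects no reply except the reply to the $i$-th query in $Z_K$. The queues alone decide which coefficients are private.

Condition on the queues, the random seed of the algorithm, and all non-private coefficients. The private coefficients remain independent with their original law. A query outside $B(z,r)$ has the same reply kernel under $\mathbb P_0$ and $\mathbb P_z$.

If the $i$-th query in $Z_K$ lies in $B(z,r)$, its reply is a determined vector plus or minus $c_1s_{k(i)}$ times its private coefficient. The determined vectors under the two laws differ by at most $Cc_1r$. By (7), Lemma A.2 and Jensen's inequality,
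$$\mathrm{TV}_z\le C\Lambda^2\omega+C\Big(r^2\sum_{i\le N_K}\mathbb E\,s_{k(i)}^{-2}\Big)^{1/2}\le C\Lambda^2\omega+C\Lambda\sqrt\omega .$$
Choose $\Lambda$ large and then $c_2$ small. The claim follows from (8).

**Datum-first algorithms with $m>d$.** Let $X=\pm Y$, with a fair sign and $Y$ uniform on $[1,2]^m$. Put
$$\Xi(\theta,x)=\sum_{k\ge0}s_k\sum_{y\in\ell_k\mathbb Z^m\cap[1,2]^m}\xi_{k,y}\Big[\varphi\Big(\frac{x-y}{\ell_k}\Big)-\varphi\Big(\frac{-x-y}{\ell_k}\Big)\Big].$$
This field is constant in $\theta$ and again has the required properties.

Let $k(t)$ be the least $k$ such that $|Y_{t'}-Y_t|_\infty\ge4\ell_k$ for all $t'\ne t$ in $\{1,\dots,n\}$. For $k\ge1$ we have $\mathbb P(k(t)=k)\le Cn\ell_k^m\le C2^{-mk}$. Hence $\mathbb Es_{k(t)}^{-2}\le Ch^{-2}$.

The scale-$k(t)$ coefficient nearest to $Y_t$ enters $\Xi(\cdot,X_t)$ with weight $\pm s_{k(t)}$ and affects no other round. We call it private.

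Abort just before the sum of $s_{k(t)}^{-2}$ over the queries in $B(z,r)$ would exceed $\Lambda nr^d/h^2$. By Markov's inequality, the average of $\mathbb P_0(\text{abort})$ is at most $C/\Lambda$. Condition on the data, the seed and all non-private coefficients. Then (7) and Lemma A.2 give $\mathrm{TV}_z\le C\sqrt{\Lambda\omega}$, and we conclude as before.

**Datum-first algorithms with $m\le d$.** Take $\Xi=0$ and $P=\delta_0$, and abort before the first query in $B(z,r)$. Then $\mathrm{TV}_z=0$. Since $2\kappa(d)=d$, the average probability of aborting is at most $nr^d\le c_2^d$. ∎

### C.2 Proof of Proposition 4.2

Take $H(\theta,x)=\nabla U_0(\theta)+c_1\sin(\pi x^{(1)}/2)\,(1,0,\dots,0)$. Let $X=(\pm1,0,\dots,0)$ with $\mathbb EX^{(1)}=s\tau$. These are instances by Lemma 3.4.

The map $H$ is the same for both values of $s$, so the output depends on $s$ only through the data. The relative entropy between the two laws of $(X_1,\dots,X_n)$ is at most $3n\tau^2$. By Pinsker's inequality, their total variation distance is at most $1/4$. The two probabilities $\mathbb P_s(s\hat\theta^{(1)}\ge0)$ therefore sum to at least $3/4$. ∎

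### C.3 Proof of Proposition 4.3

Fix $\theta\in Q$ and put $u=\theta^{[D]}$. Let $i$ be the last index with $u\in S_i$. Set $S'=S_{i+1}$ if $i<I$, and $S'=\{u\}$ otherwise. If $v$ is the volume of a level-$D$ cube, then
$$p(\theta)\ge\frac1{(2I+2)|S'|v}.$$

The average of $U$ over a level-$D$ cube exceeds its value at the centre by at most $C\epsilon$, because the linear term integrates to zero. By Jensen's inequality,
$$\int_Qe^{-\beta U}\ge|S'|v\,\exp\big(-\beta\operatorname{av}_{S'}U-C\beta\epsilon\big).$$

From (5) and $|\widetilde U-U|\le C\zeta$,
$$\operatorname{av}_{S'}U\le U(u)+C\zeta+\sum_{i'<I}\big(e_{i'}(u)+2\bar e_{i'}\big).$$
Smoothness and Young's inequality give $U(u)\le U(\theta)+|\nabla U(\theta)|^2+C\epsilon$. Combining these bounds,
$$\log_+w(\theta)\le\log(2I+2)+\beta\Big[C\epsilon+C\zeta+|\nabla U(\theta)|^2+\sum_{i'<I}\big(e_{i'}(u)+2\bar e_{i'}\big)\Big].$$
Take expectations, integrate against $\pi$, and apply Lemmas 3.1–3.3. ∎

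### C.4 Proof of Proposition 6.1

*Pilot stage.* Let $J$ be the largest integer with $2^{Jq}\le N$, and consider the shells with $i\le\log_2N$. We build disjoint *classes*, treating the levels $j=J,J-1,\dots,0$ in turn.

At level $j$, read a new batch of $CN\log N$ data. For each level-$j$ cell, consider the part not yet covered by classes. Declare this part a class if its empirical mass is at least $2/N$, and reject it otherwise.

At most $CN\log N$ sets are tested, and each is determined before its batch is read. By Chernoff's bound, with probability at least $1-1/N$ every class has mass at least $1/N$ and every rejected part has mass at most $4/N$. We then call the pilot successful.

In that case the uncovered set $\Gamma_*$, including the omitted shells, has mass at most $C\log N/N$. A class of level $j<J$ is a union of at most $2^m$ rejected parts. The union $\Gamma_j$ of all classes of level $j<J$ therefore satisfies
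$$P(\Gamma_j)\le C2^{jm}\log N/N .$$

*Pairing.* Read $N$ new data and evaluate $H(u_t,X_t)$. If $X_t\in\Gamma_*$, put $\Delta_t=0$. Otherwise request $t$ waits in the class of $X_t$.

When a later datum arrives in a class with waiting requests, assign it to the earliest such request $t$ and call it $X'_t$. Query $u'_t$ and put
$$\Delta_t=H(u_t,X_t)-H(u'_t,X'_t).$$
Define the $\Delta_t$ using an unlimited stream. They are independent. Given $X_t$, the datum $X'_t$ has law $P$ conditioned on the class of $X_t$.

There are at most $N$ classes, and each class $\Gamma$ has $NP(\Gamma)\ge1$. By Chernoff's bound, with probability $1-C/N$ each class receives at most $CNP(\Gamma)\log N$ requests, and at least that many arrivals among the next $C'N\log N$ data, for a large constant $C'$. The algorithm stops at that time.

*Moments.* We have $\mathbb E\Delta_t=P[(H(u_t,\cdot)-H(u'_t,\cdot))\mathbf 1_{\Gamma_*^c}]$. By (2) and Hölder's inequality, the bias is at most $CP(\Gamma_*)^{3/4}\le CN^{-1/2}$.

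By (2) and the Cauchy–Schwarz inequality,
$$\mathbb E|\Delta_t|^2\le C|u_t-u'_t|^2+C4^{-J}+C\sum_{j<J}4^{-j}P(\Gamma_j)^{1/2}.$$
Since $q\ge\max\{m,4\}$, each summand is at most $C4^{-J}\sqrt{\log N}$. As $4^{-J}\le CN^{-2/q}$ and $J\le C\log N$, the stated bound follows. ∎
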